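# Squared Logarithms: The Vertex Sample Complexity of Graphical Models with Many Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical models and network models are often fitted to a random sample of vertices. Every sampled vertex receives its own label, so the fitted objective can exceed anything attainable on the population. Recent work shows that $O(\varepsilon^{-2})$ vertices control this excess when the number of labels $k$ is fixed. We determine the joint dependence on $k$ and $\varepsilon$. For bounded interactions of any fixed order $r\ge2$, estimating the population optimum within $\varepsilon$ takes
$$\Theta\!\left(\frac{\log^2k}{\varepsilon^2}\right)$$
vertices. The optimum of the sampled instance attains this bound, and no other estimator improves on it. Every labeling of the sample, however it was found, has a population counterpart at the same accuracy. The main tool is a Rademacher bound for maxima of $k$ linear functions that loses no logarithm of the sample size. We derive consequences for free energy and for $d$-dimensional vertex embeddings, which need about $d^2/\varepsilon^2$ vertices.

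## 1 Introduction

An analyst may see only a small part of a large network. She gives each observed vertex a community, a hidden state, or an embedding, chosen to maximize an average of interaction scores. She then wants to know whether the population admits labels that score equally well. A union bound does not answer this question. There are $k^n$ labelings of $n$ vertices, and none of them says how to label an unseen vertex.

The number of vertices needed for a trustworthy optimum is called the vertex sample complexity [3, 16]. For a fixed label set, the bound $O(\varepsilon^{-2})$ is now known [7]. Learning problems often have very large label sets, however. A $d$-bit code has $2^d$ values, and a continuous embedding needs a finer grid as the accuracy improves. The joint dependence on $k$ and $\varepsilon$ therefore decides whether a guarantee is useful. To our knowledge, it was open even for pairwise interactions.

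**Contributions.** **First,** we prove that every sample labeling extends to the population with expected worst-case error $O(r^2\log k/\sqrt n)$. **Second,** we prove that every estimator needs $\Omega(\varepsilon^{-2}\log^2k)$ vertices. The two bounds match for every fixed order. In particular, the natural guess $\varepsilon^{-2}\log k$ is false. **Third,** we transfer both bounds to free energy and to vertex embeddings.

## 2 Related work

Vertex sampling goes back to Goldreich, Goldwasser, and Ron [12]. Alon et al. [3] obtained $O(\varepsilon^{-4}\log(1/\varepsilon))$ vertices for dense Boolean constraint problems, and [18, 20] removed the logarithm. Bei and Wu [7] recently reached $O(\varepsilon^{-2})$ for fixed order and constant-size alphabets, with a refinement in terms of the norms of the instance. See also [8, 15] for Max-Cut. Barak et al. [5] allow large alphabets at the price of a higher power of $1/\varepsilon$, and Aaronson et al. [1] use their theorem for free games. Proposition 3 rules out any general bound of the form $\mathrm{poly}(1/\varepsilon)\log k$.

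Jain, Koehler, and Mossel [16] estimate the free energy of dense binary Markov random fields from $O(\varepsilon^{-8}\log(1/\varepsilon))$ vertices. Choi [10] extends fitted bipartite network models to the population. His rate for $d$-dimensional latent positions is $n^{-1/(2d+2)}$ up to logarithms. Our reduction follows his use of convex duality.

Euclidean vector contraction [19] loses a power of $k$ on a maximum of $k$ functions. Covering arguments [11, 17] lose powers of $\log n$. We avoid both losses by combining information-theoretic chaining [4, 22], conditioning under an entropy budget [6], and an interpolation functional in the style of van Handel [21]. Our lower bound adapts the square-root Merlin–Arthur protocol of Aaronson and Wigderson [2].

## 3 What it means for a fitted labeling to generalize

### 3.1 Vertices, labels, and scores

Let $(\mathcal X,\mu)$ be a probability space of vertices, and let $k,r\ge2$. A *kernel* is a measurable map $K:(\mathcal X\times[k])^r\to[-1,1]$. A *field* is a map $h:\mathcal X\times[k]\to\mathbb R$ that is integrable for each label. We assume no smoothness.

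Draw $X_1,\dots,X_n$ independently from $\mu$, with $n\ge r$. A labeling $\sigma\in[k]^n$ gives labeled vertices $(X_i,\sigma_i)$. Write $\widehat K(\sigma)$ for the average of $K$ over their ordered $r$-tuples with distinct indices. Write $\widehat h(\sigma)$ for the average of $h$.

A *population rule* $f$ assigns a distribution $f(\cdot\mid x)$ on $[k]$ to each vertex. With $\nu_f(dx,a)=\mu(dx)f(a\mid x)$, put
$$K(f)=\int K\,d\nu_f^{\otimes r},\qquad h(f)=\int h\,d\nu_f .$$
The population and sample optima are
$$V=\sup_f\{K(f)+h(f)\},\qquad \widehat V=\max_\sigma\{\widehat K(\sigma)+\widehat h(\sigma)\}.$$
Labeling the sample according to $f$ shows that $\mathbb E\widehat V\ge V$. A dense constraint problem on $N$ variables is the case of uniform $\mu$, up to an error $O(r^2/N)$ from repeated variables.

### 3.2 The sample size in question

**Definition (Vertex sample complexity).** Take $h=0$. Let $n^*(\varepsilon,k,r)$ be the least $n$ for which some estimator, given $K$ and $X_1,\dots,X_n$ but not $\mu$, is within $\varepsilon$ of $V$ with probability at least $2/3$ on every instance.

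Logarithms are natural. The letters $c,C$ and the symbol $\lesssim$ refer to universal constants.

## 4 From sampled vertices to population values

### 4.1 Maxima over many labels

Duality reduces the extension problem to the value of a vertex's best response against a distribution over the other vertices and their labels. The next theorem controls these values.

**Theorem 1 (Rademacher complexity of best responses).** *Let $W$ be a finite matrix with entries in $[-1,1]$ and rows indexed by $[n]\times[k]$. Let $h_{ia}$ be real numbers. Let $\mathcal U$ be a compact set of probability vectors on the columns, and suppose that $\mathrm{KL}(u\|u_0)\le D$ on $\mathcal U$ for some probability vector $u_0$. Put*
$$\varphi_i(u)=\max_{a\in[k]}\{h_{ia}+(Wu)_{ia}\}.$$
*For independent uniform signs $\xi_i$,*
$$\mathbb E\max_{u\in\mathcal U}\frac1n\sum_{i=1}^n\xi_i\varphi_i(u)\le C\,\frac{1+D+\log k}{\sqrt n}.$$

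Appendices A–C give the proof.

**Interpretation.** Sampling columns from $u$ approximates the best responses at any desired scale. Ordinary chaining then pays the full complexity once per scale. We instead charge each scale to three quantities whose totals over all scales are bounded.

| Quantity charged at one scale | Total over all scales |
|---|---|
| Information gained about $u$, in relative entropy of its conditional mean | $D$ |
| Information gained about a typical best response | $\log k$ |
| Spectral energy of $W$ near that scale | $O(1+D+\log k)$ |

### 4.2 Extending every fitted labeling

**Theorem 2 (Uniform extension).** *For kernels $K_1,\dots,K_m$ of order $r$ and any field $h$,*
$$\mathbb E\max_{\sigma\in[k]^n}\inf_f\Big\{\max_{\ell\le m}\big|\widehat K_\ell(\sigma)-K_\ell(f)\big|+\widehat h(\sigma)-h(f)\Big\}\le C\,\frac{r(r\log k+\log m)}{\sqrt n}.$$
*In particular,*
$$0\le\mathbb E\widehat V-V\le C\,\frac{r^2\log k}{\sqrt n}.\tag{1}$$

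The proofs of this and the remaining results are in Appendix D. With $h=0$, a single population rule reproduces all $m$ scores. The theorem thus covers heuristic fits, side constraints, and selection among $m$ models.

### 4.3 Why the square is necessary

A label carries only $d\approx\log_2k$ bits. Yet pairwise consistency checks can make the labels jointly encode a $d\times d$ matrix, and all $d^2$ entries can overfit.

**Proposition 3 (Lower bound).** *For every $k\ge2$ there is a pairwise kernel on a finite vertex space with the following properties.*

1. *For $\varepsilon\le1/48$, every estimator that is $\varepsilon$-accurate with probability $2/3$ for all $\mu$ uses at least $c\,\varepsilon^{-2}\log^2k$ vertices.*
2. *For one population, $\mathbb E\widehat V-V\ge1/25$ whenever $2\le n\le c\log^2k$.*

**Theorem 4 (Vertex sample complexity).** *For all $k,r\ge2$ and $0<\varepsilon\le1/48$,*
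$$c\,\frac{\log^2k}{\varepsilon^2}\le n^*(\varepsilon,k,r)\le C\,\frac{r^4\log^2k}{\varepsilon^2}.$$
*The estimator $\widehat V$ attains the upper bound.*

### 4.4 Free energy and embeddings

For $\beta>0$, define the sampled free energy and the population free energy by
$$\widehat F=\frac1n\log\sum_\sigma e^{n\beta\widehat K(\sigma)},\qquad F^*=\sup_f\Big\{\beta K(f)+\int H(f(\cdot\mid x))\,d\mu(x)\Big\},$$
where $H$ is Shannon entropy.

**Corollary 5 (Free energy).** *We have $0\le\mathbb E\widehat F-F^*\le C\beta r^2\log k/\sqrt n$. Hence $O(r^4\varepsilon^{-2}\log^2k)$ vertices estimate $F^*$ within $\beta\varepsilon$. For fixed $r$, this is optimal when $\varepsilon\le1/96$ and $\beta\ge\varepsilon^{-1}\log k$.*

**Corollary 6 (Embeddings).** *Consider pairwise kernels with labels in $[0,1]^d$ that are $1$-Lipschitz in each label for the $\ell_\infty$ norm. For small $\varepsilon$, their vertex sample complexity lies between $cd^2/\varepsilon^2$ and $Cd^2\log^2(1/\varepsilon)/\varepsilon^2$.*

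## 5 Limits of the result

The dependence on $k$ and $\varepsilon$ is exact up to constants, but we do not claim that $r^4$ is optimal. Kernels must be bounded. We do not treat sparse scalings or the Frobenius normalization of [16]. The lower bound is a worst case over kernels, and special families may need fewer vertices. Finally, Theorem 2 asserts that a population rule exists. It does not make the sample optimization efficient.

## 6 Conclusion

Fitting one of $k$ labels to each of $n$ sampled vertices inflates a bounded objective of fixed order by $O(\log k/\sqrt n)$. The resulting sample size $\varepsilon^{-2}\log^2k$ is optimal among all estimators.

## Appendix A: Describing a distribution at one scale

Fix a finite matrix $W$ with entries in $[-1,1]$. Fix probability vectors $\pi$ on its rows and $u$ on its columns, and restrict $W$ to their supports. Take a singular value decomposition
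$$W(z,b)=\sum_l\lambda_l\,\mathsf a_l(z)\mathsf b_l(b),$$
where $\lambda_l>0$, the $\mathsf a_l$ are orthonormal in $L^2(\pi)$, and the $\mathsf b_l$ are orthonormal in $L^2(u)$. Write $(Tx)(z)=\sum_bW(z,b)x(b)u(b)$. Since $|W|\le1$, every row $z$ and column $b$ satisfy
$$\sum_l\lambda_l^2\mathsf a_l(z)^2\le1,\qquad\sum_l\lambda_l^2\mathsf b_l(b)^2\le1.\tag{2}$$

For $0<\tau\le1$, define the spectral energy near $\tau$ and the damping factors
$$M=M(\pi,u,\tau)=\sum_l\lambda_l^2\min\Big\{\frac{\lambda_l}\tau,\frac\tau{\lambda_l}\Big\},\qquad\omega_l=\min\Big\{1,\frac\tau{\lambda_l}\Big\}.$$
Termwise comparison gives, for $0<\theta\le1$,
$$\sum_{\lambda_l>\theta\tau}\omega_l^2\lambda_l^2\le\frac M\theta,\qquad\sum_l\log\frac1{\omega_l}\le\frac M{\tau^2},\qquad\#\{l:\lambda_l>\tau\}\le\frac M{\tau^2}.\tag{3}$$

Let $\operatorname{ent}(v)=v\log v-v+1$. Its average over a density is the relative entropy. We use the following elementary bounds:
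$$\begin{aligned}&(v-1)^2\le4\operatorname{ent}(v)&&(0\le v\le2),\\&1\le v\log v\le4\operatorname{ent}(v),\quad v\le6\operatorname{ent}(v)&&(v\ge2),\\&vt\le\operatorname{ent}(v)+e^t-1&&(v,t\ge0).\end{aligned}\tag{4}$$

In this appendix and the next, $(\pi',u')$ is a random pair of probability vectors with means $(\pi,u)$. The two vectors may be dependent. Put
$$g=\pi'/\pi,\qquad q=u'/u,\qquad\delta=\mathbb E\,\mathrm{KL}(\pi'\|\pi)+\mathbb E\,\mathrm{KL}(u'\|u).$$

**Lemma 7 (One-scale description).** *Let $B=\delta+M+\tau$. There is a random variable $Y$, generated from $u'$ and independent randomness, such that*
$$I(u';Y)\lesssim\frac B{\tau^2},\qquad\mathbb E\sum_z\pi'(z)\big(W(u'-\tilde u)\big)_z^2\lesssim\tau^2B.$$
*Here $\tilde u$ is a fresh draw from the conditional law of $u'$ given $Y$.*

**Proof.** Split $q-1=x+\kappa$, where $x=\min\{q,2\}-1$ and $\kappa=(q-2)_+$. Let $\eta=\sum_bu(b)\kappa(b)\in[0,1]$. By (4),
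$$\|x\|_{L^2(u)}^2\le4\,\mathrm{KL}(u'\|u),\qquad\eta\le6\,\mathrm{KL}(u'\|u).\tag{5}$$
We have $W(u'-\tilde u)=\Delta_1+\Delta_2$, with $\Delta_1=T(x-\tilde x)$ and $\Delta_2=T(\kappa-\tilde\kappa)$.

Let $Z\sim\pi$ be independent of everything else. We will arrange that each $\Delta\in\{\Delta_1,\Delta_2\}$ satisfies
$$\mathbb E\Delta(Z)^2\lesssim\tau^2B,\tag{6}$$
$$\Pr\{|\Delta(Z)|>t\tau\}\lesssim Be^{-ct^2}\qquad(t\ge4).\tag{7}$$

These two bounds suffice. Pointwise,
$$g\Delta^2/\tau^2\le2\Delta^2/\tau^2+16g\mathbf 1\{g>2\}+g(\Delta^2/\tau^2-16)_+ .$$
By (4), the last two terms total at most
$$C\operatorname{ent}(g)+C\big(e^{(c/2)(\Delta^2/\tau^2-16)_+}-1\big).$$
Using (6) and integrating (7) gives $\mathbb E[g(Z)\Delta(Z)^2]\lesssim\tau^2B$. This is the second claim of the lemma.

The pairs $(u',Y)$ and $(\tilde u,Y)$ have the same law. So for any estimator of $Tx$ based on $Y$, the vector $\Delta_1$ is the difference of two copies of its error. The same holds for $T\kappa$ and $\Delta_2$. To prove (6) and (7), it is therefore enough to exhibit accurate estimators, which may depend on $t$.

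The variable $Y$ has three parts, independent given $u'$. Its information is at most the sum of theirs.

*Part 1: the bounded component.* Send $Y_l=\langle x,\mathsf b_l\rangle+\tau\omega_lG_l$, with independent standard Gaussians $G_l$. By the Gaussian maximum-entropy bound, the information is at most
$$\frac12\sum_l\log\Big(1+\frac{\mathbb E\langle x,\mathsf b_l\rangle^2}{\tau^2\omega_l^2}\Big)\le\frac{\mathbb E\|x\|^2}{2\tau^2}+\sum_l\log\frac1{\omega_l}\lesssim\frac B{\tau^2}.$$

Estimate $Tx$ by $\sum_{\lambda_l>\theta\tau}\lambda_lY_l\mathsf a_l$. The omitted terms have mean square at most $4\theta^2\tau^2\delta$. The noise at row $z$ is Gaussian with variance $\tau^2v_z$. By (2) and (3), $v_z\le1$ and $\mathbb Ev_Z\le M/\theta$. Taking $\theta=1$ proves (6) for $\Delta_1$.

For $v\le1$ and $t\ge4$,
$$\Pr\{|N(0,v)|>t/4\}\le2e^{-t^2/(32v)}\lesssim ve^{-t^2/64}.$$
Apply Chebyshev's inequality to the omitted terms. The error at $Z$ then exceeds $t\tau/2$ with probability at most $C(\theta^2\delta+\theta^{-1}Me^{-t^2/64})$. Taking $\theta=e^{-t^2/192}$ proves (7) for $\Delta_1$.

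*Part 2: tails of the unbounded component.* Send $\hat\eta=\tau\lfloor\eta/\tau\rfloor$, whose entropy is at most $\log(1+1/\tau)\le B/\tau^2$. If $\hat\eta=0$, estimate $T\kappa$ by zero, with error at most $\tau$.

Otherwise, also send $N=\lceil\hat\eta^{3/2}/\tau^2\rceil$ independent columns drawn from $\kappa u/\eta$. In this case
$$\frac{\eta^{3/2}}{3\tau^2}\le N\le\frac{2\eta^{3/2}}{\tau^2}.$$
By (4) and (5), their relative entropy with respect to $N$ draws from $u$ is at most
$$N\Big(\frac{4\,\mathrm{KL}(u'\|u)}\eta+\log\frac1\eta\Big)\lesssim\frac{\mathrm{KL}(u'\|u)+\eta}{\tau^2}\lesssim\frac{\mathrm{KL}(u'\|u)}{\tau^2}.$$
So this part has information $\lesssim B/\tau^2$.

Estimate $T\kappa$ by $\hat\eta$ times the average of the sampled columns of $W$. Rounding $\eta$ costs at most $\tau\le t\tau/4$. Given $u'$, Hoeffding's inequality bounds the probability of an error above $t\tau/2$ at any fixed row by
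$$2\exp\Big(-\frac{Nt^2\tau^2}{32\eta^2}\Big)\le2\exp\Big(-\frac{t^2}{96\sqrt\eta}\Big)\lesssim\eta\,e^{-t^2/192}.$$
Since $\mathbb E\eta\le6\delta$, this proves (7) for $\Delta_2$.

*Part 3: mean square of the unbounded component.* For $j\ge1$, let $\kappa_j=\kappa\mathbf 1\{2^j\le q<2^{j+1}\}$. Let $P_j$ project onto the span of those $\mathsf a_l$ with $\lambda_l>2^{-j}\tau$. Set $v=\sum_jP_jT\kappa_j$. Since $\|\kappa_j\|^2\le2^{j+1}\eta$,
$$\|T\kappa-v\|\le\sum_j2^{-j}\tau\|\kappa_j\|\lesssim\tau\sqrt\eta.\tag{8}$$

Use coordinates in the basis $(\mathsf a_l)$, and put $\Omega=\operatorname{diag}(\omega_l)$ and $v^\circ=\Omega v$. For a standard Gaussian vector $G$,
$$\langle G,v^\circ\rangle=\sum_{j,b}u(b)\kappa_j(b)N_{jb},\qquad N_{jb}=\sum_{\lambda_l>2^{-j}\tau}\omega_l\lambda_l\mathsf b_l(b)G_l .$$
By (2) and (3), the variances $v_{jb}$ of $N_{jb}$ satisfy $v_{jb}\le1$ and $\sum_bu(b)v_{jb}\le2^jM$. Moreover,
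$$\kappa_j(b)N_{jb}\le4j\kappa_j(b)+2^{j+1}(N_{jb}-4j)_+,\qquad\mathbb E(N_{jb}-4j)_+\lesssim v_{jb}e^{-4j^2}.$$
Also $\sum_jj\kappa_j\lesssim\operatorname{ent}(q)$ by (4). Hence there is a function $R$ of $G$ alone such that, for every value of $u'$,
$$\langle G,v^\circ\rangle\le C\,\mathrm{KL}(u'\|u)+R(G),\qquad\mathbb ER(G)\lesssim M.\tag{9}$$

Let $\operatorname{mmse}(\rho)$ be the minimum mean squared error for estimating $v^\circ$ from $v^\circ+\rho G$. The Jacobian of the posterior mean is the posterior covariance divided by $\rho^2$. Gaussian integration by parts therefore gives
$$\operatorname{mmse}(\rho)=\rho\,\mathbb E\big\langle G,\mathbb E[v^\circ\mid v^\circ+\rho G]\big\rangle.$$
Replace the posterior mean by a posterior draw and apply (9). This yields $\operatorname{mmse}(\rho)\lesssim\rho B$. The I-MMSE identity [13] then gives
$$I(v^\circ;v^\circ+\tau^2G)=\frac12\int_0^{\tau^{-4}}\operatorname{mmse}(s^{-1/2})\,ds\lesssim\frac B{\tau^2}.$$

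Send $v^\circ+\tau^2\Omega G$. Adding independent Gaussian noise turns this into a copy of $v^\circ+\tau^2G$, and cannot decrease differential entropy. Thus the information sent exceeds the last display by at most $\sum_l\log(1/\omega_l)\le M/\tau^2$.

On coordinates with $\lambda_l\le\tau$, we have $v_l=v_l^\circ$. These can be estimated with total mean squared error at most $\operatorname{mmse}(\tau^2)\lesssim\tau^2B$. On every other coordinate, dividing the observation by $\omega_l$ estimates $v_l$ with mean squared error $\tau^4$. There are at most $M/\tau^2$ such coordinates. Together with (8), this proves (6) for $\Delta_2$. ∎

## Appendix B: A budget for spectral energy

The weights $\pi$ and $u$ will change between scales, and the singular values will change with them. The next lemma shows that the energies $M$ remain summable.

**Lemma 8.** *There is a function $\Psi(\pi,u,\tau)\in[0,1]$, depending only on $W$, such that*
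$$\tfrac19M(\pi,u,\tau)\le\Psi(\pi,u,\tau)-\mathbb E\Psi(\pi',u',\tau/2)+8\delta .$$

**Proof.** Singular value thresholding [9] gives the identity
$$S_t(\pi,u):=\sum_l\big[\lambda_l^2-(\lambda_l-t)_+^2\big]=\min_A\big\{\|W-A\|_{L^2(\pi\otimes u)}^2+2t\|A\|_*\big\}.$$
Here $\|A\|_*$ is the nuclear norm of the operator $L^2(u)\to L^2(\pi)$ with kernel $A$. The minimizer is $A=\sum_l(\lambda_l-t)_+\mathsf a_l\otimes\mathsf b_l$. By (2), each row of $E=W-A$ has $L^2(u)$ norm at most one, and each column has $L^2(\pi)$ norm at most one.

For the weights $(\pi',u')$, use the competitor
$$A'(z,b)=A(z,b)\,\mathbf 1\{g(z)\le2\}\,\mathbf 1\{q(b)\le2\}.$$
By the triangle inequality and Cauchy–Schwarz, its expected nuclear norm under these weights is at most
$$\sum_l(\lambda_l-t)_+\,\mathbb E\big[\|\mathsf a_l\|_{L^2(\pi')}\|\mathsf b_l\|_{L^2(u')}\big]\le\sum_l(\lambda_l-t)_+ .$$

Put $\bar g=g\mathbf 1\{g\le2\}$ and $\bar q=q\mathbf 1\{q\le2\}$. Then
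$$\|W-A'\|_{L^2(\pi'\otimes u')}^2\le\int E^2\bar g\bar q\,d\pi\,du+\pi'(g>2)+u'(q>2).$$
The last two terms have total mean at most $6\delta$ by (4). Since $\mathbb E\bar g\le1$ and $\mathbb E\bar q\le1$ pointwise,
$$\mathbb E[\bar g\bar q]\le1+\mathbb E[(\bar g-1)(\bar q-1)]\le1+2\,\mathbb E\operatorname{ent}(g)+2\,\mathbb E\operatorname{ent}(q).$$
The row and column bounds on $E$ show that the integral has mean at most $\|E\|^2+2\delta$. Therefore
$$\mathbb ES_t(\pi',u')\le S_t(\pi,u)+8\delta.\tag{10}$$

Define $\Psi(\pi,u,\tau)=\tau^{-1}\int_0^\tau S_t(\pi,u)\,dt$. A singular value $\lambda\le\tau$ contributes $\lambda^2-\lambda^3/(3\tau)$. A singular value $\lambda\ge\tau$ contributes $\tau\lambda-\tau^2/3$. Differentiating gives $\tau\,\partial_\tau\Psi\ge M(\pi,u,\tau)/3$.

For $t\in[\tau/2,\tau]$ we have $M(\pi,u,t)\ge M(\pi,u,\tau)/2$. Hence
$$\Psi(\pi,u,\tau)-\Psi(\pi,u,\tau/2)\ge\frac{\log2}6M(\pi,u,\tau)\ge\frac19M(\pi,u,\tau).$$
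Averaging (10) over $t\in[0,\tau/2]$ completes the proof. ∎

## Appendix C: Proof of Theorem 1

Let $U=U(\xi)$ attain the maximum, and let $A_i$ be a label attaining $\varphi_i(U)$. Define the random probability vector $\Pi(i,a)=\mathbf 1\{A_i=a\}/n$. For random vectors in $\mathbb R^n$, write $\|v\|^2=n^{-1}\sum_i\mathbb Ev_i^2$. Put $L=D+\log k$.

A *message* $F$ is a standard Borel random variable defined jointly with $\xi$. A message *refines* $F$ if it determines $F$. Set
$$\pi_F=\mathbb E[\Pi\mid F],\qquad u_F=\mathbb E[U\mid F],\qquad y_i^F=n\sum_a\pi_F(i,a)\{h_{ia}+(Wu_F)_{ia}\},$$
$$\operatorname{err}(F)=\|\varphi(U)-y^F\|,\qquad\Phi(F)=\mathbb E\,\mathrm{KL}(\pi_F\|\mathrm{Unif})+\mathbb E\,\mathrm{KL}(u_F\|u_0).$$
Each $n\pi_F(i,\cdot)$ is a probability vector. Convexity gives $0\le\Phi(F)\le L$. If $F'$ refines $F$, the tower property gives
$$\Phi(F')-\Phi(F)=\mathbb E\,\mathrm{KL}(\pi_{F'}\|\pi_F)+\mathbb E\,\mathrm{KL}(u_{F'}\|u_F).\tag{11}$$

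### C.1 Compressing a refinement

**Lemma 9.** *Suppose $F'$ refines $F$ and $0<\tau\le1$. Put*
$$B=\Phi(F')-\Phi(F)+\mathbb EM(\pi_F,u_F,\tau)+\tau .$$
*Then some refinement $F''$ of $F$ satisfies*
$$I(\xi;F'')\le I(\xi;F)+CB/\tau^2,\qquad\operatorname{err}(F'')\le2\operatorname{err}(F')+C\tau\sqrt B .$$

**Proof.** Conditionally on $F$, apply Lemma 7 to $(\pi',u')=(\pi_{F'},u_{F'})$, choosing the singular vectors measurably. Set $F''=(F,Y)$. The information bound follows from the chain rule, data processing, and (11).

Given $F'$, the variable $Y$ is independent of $\xi$. Thus $\pi_{F''}=\mathbb E[\pi'\mid F'']$ and $u_{F''}=\mathbb E[u'\mid F'']$. Draw a conditionally independent copy of $F'$ given $F''$, and mark its associated quantities with tildes. Write $y'=y^{F'}$ and
$$e_i=n\sum_a\pi'(i,a)\big(W(u'-\tilde u)\big)_{ia}.$$
Jensen's inequality and Lemma 7 give $\|e\|\lesssim\tau\sqrt B$. Conditional independence gives
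$$\mathbb E[y'\mid F'']-y^{F''}=\mathbb E[e\mid F''].\tag{12}$$

Let $\zeta=\varphi(u')-y'$. Each $\varphi_i$ is convex, so $0\le\zeta\le\mathbb E[\varphi(U)\mid F']-y'$. Hence $\|\zeta\|\le\operatorname{err}(F')$.

An average over labels is at most the maximum over labels. Therefore
$$y_i'-e_i\le\varphi_i(\tilde u)=\tilde y_i+\tilde\zeta_i .$$
Since $y'$ and $\tilde y$ are independent and identically distributed given $F''$,
$$\|y'-\mathbb E[y'\mid F'']\|=\|(y'-\tilde y)_+\|\le\|e\|+\operatorname{err}(F').\tag{13}$$
The triangle inequality with (12) and (13) gives $\operatorname{err}(F'')\le2\operatorname{err}(F')+2\|e\|$. ∎

### C.2 Choosing the messages

Let $\tau_s=2^{-s}$, and let $F_0$ be constant. Every $A_i$ satisfies $h_{iA_i}\ge\max_ah_{ia}-2$, so $\operatorname{err}(F_0)\le4$. Put $B_0=1$. Given $F_{s-1}$, define
$$J_s=\inf_{F'\text{ refining }F_{s-1}}\Big\{\frac{\operatorname{err}(F')^2}{\tau_s^2}+\Phi(F')-\Phi(F_{s-1})\Big\},$$
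$$M_s=\mathbb EM(\pi_{F_{s-1}},u_{F_{s-1}},\tau_s),\qquad B_s=J_s+M_s+\tau_s .$$
The infimum runs over all extensions of the joint law of $(\xi,F_{s-1})$. Revealing $\xi$ gives zero error, so $0\le J_s\le L$.

Choose $F'$ within $\tau_s$ of the infimum. Let $F_s$ be its compression from Lemma 9 at scale $\tau_s$. For a universal constant $C_0$ and all $s\ge0$,
$$\operatorname{err}(F_s)^2\le C_0\tau_s^2B_s,\qquad1+I(\xi;F_s)\le C_0\sum_{j=0}^s\frac{B_j}{\tau_j^2}.\tag{14}$$

We claim that
$$\sum_{s\ge0}B_s\lesssim1+L.\tag{15}$$
Apply Lemma 8 to $(\pi_{F_s},u_{F_s})$ conditionally on $F_{s-1}$, and use (11). The resulting inequalities telescope to
$$\sum_{s\ge1}M_s\le9(1+8L).$$

To bound the $J_s$, fix an integer $p\ge1$ with $C_04^{-p}\le1/2$. The later message $F_{s+p}$ is a competitor in the definition of $J_s$. By (14),
$$J_s\le\tfrac12B_{s+p}+\Phi(F_{s+p})-\Phi(F_{s-1}).$$
Sum over $1\le s\le S$. Since $J_s\le L$ and $\Phi(F_s)$ is nondecreasing,
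$$\sum_{s=1}^SJ_s\le\frac12\sum_{s=1}^SJ_s+\frac{pL}2+\frac12\sum_{s\ge1}(M_s+\tau_s)+(p+1)L .$$
Rearranging and letting $S\to\infty$ proves (15).

### C.3 Summing over scales

Suppose a vector $v$ is determined by a message $F$. Put $Q=\langle\xi,v\rangle/|v|_2$, with $Q=0$ when $v=0$. Under the product of the marginal laws of $\xi$ and $F$, we have $\mathbb Ee^{Q^2/4}\le\sqrt2$. The variational formula for relative entropy therefore gives $\mathbb EQ^2\le4I(\xi;F)+2\log2$ under the joint law. By Cauchy–Schwarz,
$$\frac1n\mathbb E\langle\xi,v\rangle\le2\|v\|\sqrt{\frac{1+I(\xi;F)}n}.\tag{16}$$

The vector $y^{F_0}$ is deterministic. By (14) and (15), $y^{F_s}\to\varphi(U)$ in norm. Apply (16) to each increment $y^{F_s}-y^{F_{s-1}}$, and then use (14):
$$\begin{aligned}\frac1{\sqrt n}\mathbb E\langle\xi,\varphi(U)\rangle&\lesssim\sum_{s\ge1}\big(\sqrt{B_s}+\sqrt{B_{s-1}}\big)\Big(\sum_{j=0}^s4^{j-s}B_j\Big)^{1/2}\\&\lesssim\sum_{s\ge1}\Big(B_s+B_{s-1}+\sum_{j=0}^s4^{j-s}B_j\Big)\lesssim1+L .\end{aligned}$$
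This proves Theorem 1. ∎

## Appendix D: Remaining proofs

**Proof of Theorem 2.** Symmetrizing a kernel changes neither score, so assume that the kernels are symmetric.

We may also assume that $\mathcal X$ is finite. For each choice of labels, approximate the kernels and the field in $L^1$ by step functions on a common finite partition of $\mathcal X$. There are finitely many labels and kernels. So the population scores change by $o(1)$ uniformly in $f$, and the largest change in a sample score has expectation $o(1)$.

Let $\mu_n$ be the empirical measure of the $X_i$, and let $\nu_\sigma$ be that of the pairs $(X_i,\sigma_i)$. Allowing repeated indices changes $\widehat K_\ell(\sigma)$ into $\int K_\ell\,d\nu_\sigma^{\otimes r}$ at a cost of at most $r^2/n$.

Take columns $b=(\epsilon,\ell,z_2,\dots,z_r)$, where $\epsilon=\pm1$ and $z_j=(x_j,a_j)$. Put $W(z,b)=\epsilon K_\ell(z,z_2,\dots,z_r)$. For a measure $\lambda$ on $\mathcal X$, let $\mathcal U(\lambda)$ be the convex set of probability vectors satisfying $u(b)\le\prod_{j=2}^r\lambda(x_j)$.

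By symmetry and telescoping,
$$\int K_\ell\,d(\nu_\sigma^{\otimes r}-\nu_f^{\otimes r})=\sum_{j=0}^{r-1}\int K_\ell\,d\big[(\nu_\sigma-\nu_f)\otimes\nu_\sigma^{\otimes j}\otimes\nu_f^{\otimes(r-1-j)}\big].$$
Up to $r^2/n$, the expression in braces in the theorem is thus at most
$$\max_{u\in\mathcal U(\mu+\mu_n)}\int(h+rWu)\,d(\nu_\sigma-\nu_f).$$
The integral is affine in each of $f$ and $u$. Put $\psi_u(x)=\max_a(h+rWu)(x,a)$. By the minimax theorem, the infimum over $f$ is at most
$$\max_{u\in\mathcal U(\mu+\mu_n)}\int\psi_u\,d(\mu_n-\mu).\tag{17}$$
This bound no longer depends on $\sigma$.

Draw an independent sample $X'$ with empirical measure $\mu_n'$. By Jensen's inequality and enlargement of the index set, the mean of (17) is at most
$$\mathbb E\max_{u\in\mathcal U(\mu+\mu_n+\mu_n')}\frac1n\sum_i\{\psi_u(X_i)-\psi_u(X_i')\}.$$
Swapping $X_i$ and $X_i'$ leaves the enlarged set unchanged. We may therefore insert independent signs and split the maximum into two Rademacher averages.

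Condition on both samples. The measure that dominates the enlarged set has total mass $2m(3k)^{r-1}$. Taking $u_0$ to be its normalization gives $D=\log(2m)+(r-1)\log(3k)$. Theorem 1, applied to $\psi_u/r$, proves the first claim. Taking $m=1$ and an optimal $\sigma$ gives (1). ∎

**Proof of Proposition 3.** Let $d=\lfloor\log_2k\rfloor$. Interpret labels as vectors in $\mathbb F_2^d$ through any surjection.

*The kernel.* A vertex is either a *query* $(\alpha,\beta,b)\in\mathbb F_2^d\times\mathbb F_2^d\times\mathbb F_2$ or a *check* $t\in\mathbb F_2^d$. If the first vertex is a query with label $w$ and the second is a check with label $v$, set
$$K=\tfrac12\mathbf 1\{w\cdot\beta=b\}-\mathbf 1\{w\cdot t\ne\alpha\cdot v\}.$$
Set $K=0$ on all other ordered pairs.

*The null population.* Under $\mu_0$, the two types are equally likely and all coordinates are uniform. The objective is affine in the rule for queries and in the rule for checks, so deterministic rules suffice.

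Fix $(\alpha,\beta)$, and let $w_0,w_1$ be the labels used for $b=0,1$. If $w_0=w_1$, the average of $K$ over $b$ and $t$ is at most $1/4$. If $w_0\ne w_1$, then $w_0\cdot t\ne w_1\cdot t$ for half of all $t$. The penalty then has average at least $1/4$, so the average of $K$ is again at most $1/4$. An ordered pair has the required types with probability $1/4$. Thus $V(\mu_0)\le1/16$.

*The alternatives.* Fix $0<\gamma\le1$. For $A\in\mathbb F_2^{d\times d}$, let $\mu_A$ have density $1+\gamma(-1)^{b+\alpha^\top A\beta}$ on queries and $1$ on checks, relative to $\mu_0$. The labels $w=A^\top\alpha$ and $v=At$ incur no penalty. Hence $V(\mu_A)\ge(1+\gamma)/16$.

*Indistinguishability.* Let $P$ be the mixture of $\mu_A^{\otimes n}$ over uniform $A$. Let $R$ be the rank of a uniform matrix. Since $\mathbb E_{\alpha,\beta}(-1)^{\alpha^\top A\beta}=2^{-\operatorname{rank}A}$,
$$1+\chi^2(P\|\mu_0^{\otimes n})=\mathbb E\big(1+\tfrac12\gamma^22^{-R}\big)^n .$$
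There are at most $4\cdot2^{j(d-j)}$ subspaces of dimension $j$. Each lies in the kernel of a uniform matrix with probability $2^{-dj}$. Taking $j=\lceil d/2\rceil$ gives $\Pr\{R\le d/2\}\le4\cdot2^{-d^2/4}$. If $n\gamma^2/2\le c_0d^2$, then
$$\chi^2\le\big(e^{c_0d^22^{-d/2}}-1\big)+4\cdot2^{-d^2/4}\big(e^{c_0d^2}-1\big).$$
The right side tends to zero with $c_0$, uniformly in $d\ge1$. Choose $c_0$ so that the total variation distance is at most $1/100$.

For the first claim, take $\gamma=48\varepsilon$. The null and alternative values differ by at least $3\varepsilon$. An accurate estimator would force total variation at least $1/3$, so $n>2c_0d^2/\gamma^2$.

For the second claim, take $\gamma=1$. We have $\mathbb E_P\widehat V\ge1/8$ and $|\widehat V|\le1$. Under $\mu_0$, therefore,
$$\mathbb E\widehat V-V\ge\frac18-\frac1{50}-\frac1{16}>\frac1{25}.\qquad∎$$

**Proof of Theorem 4.** Replacing one vertex changes $\widehat V$ by at most $2r/n$. McDiarmid's inequality gives $|\widehat V-\mathbb E\widehat V|\le2r/\sqrt n$ with probability at least $2/3$. Combining this with (1) proves the upper bound. For the lower bound, regard the kernel of Proposition 3 as a kernel of order $r$ that ignores its other arguments. ∎

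**Proof of Corollary 5.** Apply the Gibbs variational principle to the product measure $\prod_if(\cdot\mid X_i)$. Taking expectations gives $\mathbb E\widehat F\ge F^*$.

For the other direction, let $\Gamma_{ia}$ be independent, centered, unit-scale Gumbel variables. Hazan and Jaakkola [14] prove that every $\theta:[k]^n\to\mathbb R$ satisfies
$$\log\sum_\sigma e^{\theta(\sigma)}\le\mathbb E\max_\sigma\Big\{\theta(\sigma)+\sum_i\Gamma_{i\sigma_i}\Big\}.$$
Apply (1) to the vertices $(X_i,\Gamma_i)$ with field $\Gamma_a/\beta$.

Consider any population rule on these enlarged vertices. Let $a$ be the label it selects, and let $\bar f(\cdot\mid x)$ be the law of $a$ given $x$. The Gumbel maximum identity gives
$$\mathbb E[\Gamma_a+\log\bar f(a\mid x)\mid x]\le\mathbb E\max_{a'}\{\Gamma_{a'}+\log\bar f(a'\mid x)\}=0 .$$
Thus $\mathbb E[\Gamma_a\mid x]\le H(\bar f(\cdot\mid x))$. The enlarged population optimum is therefore at most $F^*/\beta$, which proves the expectation bound.

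McDiarmid's inequality with differences $2\beta r/n$ gives the sample size. Finally, $0\le F^*/\beta-V\le(\log k)/\beta$, so optimality follows from Proposition 3. ∎

**Proof of Corollary 6.** Rounding labels to a grid of mesh $\varepsilon/4$ changes the optimum by at most $\varepsilon/2$. The grid has $\log k=O(d\log(1/\varepsilon))$, so Theorem 4 gives the upper bound.

For the lower bound, take $K$ from Proposition 3 with $k=2^d$. Let $[a]$ be a nearest corner to $a\in[0,1]^d$, and put $\phi(a)=1-2\|a-[a]\|_\infty$. This function is $2$-Lipschitz and vanishes wherever the nearest corner changes. The kernel
$$\tfrac14\phi(a)\phi(a')\big\{1+K\big((x,[a]),(x',[a'])\big)\big\}$$
is therefore $1$-Lipschitz in each label. Rounding labels to corners cannot decrease it, so its population optimum is $(1+V)/4$. Proposition 3 now gives the lower bound. ∎
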